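# Node-Level Differential Privacy of CUSUM Alarm Times over an Unbounded Horizon

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the network anomaly detector of Kurt, Yilmaz, Wang, and Mosterman. In it, $N$ nodes add Gaussian noise of variance $\sigma^2$ to scores in $[0,1]$, and an operator runs a generalized cumulative sum (CUSUM) rule, with threshold $h$ and sensitivity $\eta$, on the average. Its known privacy guarantee protects one sample. We ask what the alarm time alone reveals about everything a node holds. For all data, an unbounded horizon, and every $\delta\in(0,1)$, we show that the alarm time is $(\epsilon,\delta)$-differentially private at the node level, with $\epsilon=(e^\kappa-1)(2+\log(1/\delta))$ and $\kappa=O\big(h/(N\eta)+1/\sigma^2+1/(\sigma\sqrt N)\big)$. For large thresholds and bounded $h/(N\eta)$, we sharpen this to $\kappa\le(1+\sqrt2+o(1))\,h/(N\eta)$. The sharper bound holds for data that do not keep the statistic near zero drift for long, and for all data under a window-limited rule. The constant $1+\sqrt2$ is optimal for Page's rule, and for the generalized rule as $\eta\sqrt N/\sigma\to\infty$. The guarantees concern observers of the alarm, not the operator.

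*Index Terms*—Network anomaly detection, CUSUM, node-level differential privacy, privacy amplification, first passage time.

## I. INTRODUCTION

A monitoring system may keep its statistics confidential, but its alarms are visible because someone acts on them. In a smart grid, a household contributes to every aggregate until the alarm, so it has reason to ask for protection of its whole consumption history. This study shows that the detector of Kurt et al. [1] already provides such protection against observers of the alarm, and quantifies it.

### A. Background

Differential privacy (DP) [2] for streams may protect a single event or all contributions of one participant [3]. We call the latter *node-level* DP. The guarantee in [1] is of the first kind. Its proof applies parallel composition over time, which covers neither a change of a whole stream nor a change of the historical dataset that a node reuses at every step.

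Two standard arguments fail at the node level. The privacy loss of the first $n$ aggregates diverges with $n$, so post-processing gives nothing over an unbounded horizon. A node can also shift every increment of the CUSUM statistic [4], so the statistic has unbounded sensitivity.

### B. Related Work

Private change detection was studied by Cummings et al. [5]. Xie and Zhang [6] privatize the CUSUM stopping time by adding Laplace noise to the statistic and the threshold, and Zhang, Xie, and Zhang [7] extend this to multiple streams. These guarantees concern a change of one observation. A trusted curator could obtain node-level DP for a different detector by applying AboveThreshold [2] to sliding-window sums, with fresh noise for every window.

The closest privacy analyses concern repeated tests without threshold noise [8], [9], in particular the target-charging technique of Cohen and Lyu [10]. They yield a loss of order $\epsilon_0\log(1/\delta)$ up to the first positive answer, when each test is $\epsilon_0$-DP and uses fresh randomness. We borrow the idea of charging privacy loss to the probability of stopping, which also appears in [11]. In a CUSUM, however, successive tests share their noise and have unbounded memory.

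Horizon-free bounds are known for the final state of a noisy iteration on a bounded domain [12], but a first passage time depends on the whole path. Our inequality (2) resembles the level-one Fourier bounds for regular branching programs [13]. To our knowledge, no horizon-free node-level guarantee was known for a CUSUM with perturbed inputs.

### C. Contributions

- We prove node-level DP of the alarm time of the unmodified detector, for all data and an unbounded horizon.
- For large thresholds and bounded $h/(N\eta)$, we reduce the privacy exponent to $(1+\sqrt2+o(1))h/(N\eta)$. This requires either a condition excluding long periods of nearly zero drift or a window limit.
- We construct data attaining $1+\sqrt2$ asymptotically for Page's rule, and for the generalized rule when $\eta\sqrt N/\sigma$ is large.

### D. Organization

Section II describes the problem, Section III presents the two main tools, Section IV states the results, and Section V concludes. Proofs are in the Appendix. We write $Q$ for the standard normal tail and $\Psi(x)=\cosh x-1$. Table I lists the common symbols.

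| Symbol | Definition |
|---|---|
| $\theta$, $\rho$ | $\sigma/\sqrt N$, $\eta/\theta$ |
| $H$ | Normalized threshold $h/\rho$ |
| $\Delta$ | Normalized influence of a node, $1/(N\theta)$ |
| $M$ | $(1+\eta)/(2\theta)$ |
| $c$ | $1+\sqrt2$ |
| $u(p)$ | $2+\log(1/p)$ |

TABLE I: Common symbols. Note that $H\Delta=h/(N\eta)$.

## II. PROBLEM DESCRIPTION

A dataset $D$ is an arbitrary array of scores $p_{t,i}\in[0,1]$, with $t\ge1$ and $1\le i\le N$. Two datasets are *neighbors* if they differ at one node only, possibly at all times. This covers any replacement of that node's stream, historical data, and local processing. Probabilities are over the perturbation noise.

The operator receives $y_t=\bar p_t-\theta Z_t$, where $\bar p_t$ is the mean score and the $Z_t$ are i.i.d. standard normal. Let $\mu_t=(0.5-\bar p_t)/\theta$, $h>0$, and $\eta\in(0,1]$. After division by $\rho$, the detector of [1, Eqs. (10)–(12)] reads
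$$\xi_t=b(\mu_t+Z_t),\qquad g_t=(g_{t-1}+\xi_t)^+,\qquad \Gamma=\inf\{t:g_t\ge H\},$$
where $g_0=0$ and
$$b(x)=x-\frac\rho2+\frac{((x-\rho)^+)^2}{2\rho}.$$
We call this the *generalized rule*. *Page's rule* has $b(x)=x-\rho/2$. In both cases,
$$b'\ge1,\qquad \xi_t\ge Z_t-M. \tag{1}$$
In particular, $\Gamma$ is finite almost surely. Neighbors satisfy $|\mu_t-\mu'_t|\le\Delta$ for all $t$.

For a horizon $n\le\infty$, the released output is $\Gamma_n=\min\{\Gamma,n+1\}$.

*Definition:* The *privacy exponent* of two datasets is
$$\kappa_n(D,D')=\sup_A\left|\log\frac{u(\mathbb P_D(\Gamma_n\in A))}{u(\mathbb P_{D'}(\Gamma_n\in A))}\right|,$$
where $A$ ranges over nonempty sets of possible outputs.

**Lemma 1:** If $\kappa_n(D,D')\le\kappa$, then for all $A$ and $\delta\in(0,1)$,
$$\mathbb P_D(\Gamma_n\in A)\le e^\epsilon\,\mathbb P_{D'}(\Gamma_n\in A)+\delta,\qquad \epsilon=(e^\kappa-1)\,u(\delta).$$

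*Proof.* Call the two probabilities $p$ and $p'$. The claim is trivial if $p\le\delta$. Otherwise, $\log(p/p')=u(p')-u(p)\le(e^\kappa-1)u(\delta)$. ∎

## III. SOLUTION APPROACH

Let $n<\infty$ and $F=\{\Gamma_n\in A\}$. Put $d_t=(\mu'_t-\mu_t)/\Delta$ for $t\le n$ and $d_t=0$ otherwise. Along the segment $\mu+sd$, $0\le s\le\Delta$, the derivative of $\mathbb P(F)$ is $\mathbb E[\langle d,Z\rangle1_F]$. Suppose that, at every point of the segment and for both signs of $d$,
$$\mathbb E[\langle d,Z\rangle 1_F]\le B\,\mathbb P(F)\,u(\mathbb P(F)). \tag{2}$$
Then $\log u(\mathbb P(F))$ is $B$-Lipschitz in $s$, so $\kappa_n\le B\Delta$. A bound uniform in $n$ extends to $n=\infty$ by applying it to $A\cap[1,n]$. Our task is therefore to prove (2).

### A. Triggers and Flat Intervals

For an interval $I$ of times, let $\xi(I)=\sum_{t\in I}\xi_t$. Call $I$ a *trigger* if $\xi(I)\ge H$, and *minimal* if, in addition, no proper subinterval is a trigger. Then $\Gamma$ is the least right endpoint of a minimal trigger. Let $a(W)$ be the probability that the interval $W$ contains a trigger.

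Call $W$ *flat* if $|\xi(I)|<H$ for all intervals $I\subseteq W$. Every proper subinterval of a minimal trigger is flat. Indeed, its sum is less than $H$, and so are the sums on its two sides, which forces its sum to exceed $-H$.

**Lemma 2:** Split an interval $W$ of length $\ell\ge2$ into halves of lengths $\ell_1=\lfloor\ell/2\rfloor$ and $\ell_2=\lceil\ell/2\rceil$. Suppose that each half is a trigger with probability at most $Q(z)$, where $z\ge0$. With $r_\ell=(\sqrt{\ell_1}+\sqrt{\ell_2})/\sqrt\ell$,
$$\mathbb P(W\text{ is a minimal trigger})\le Q\big(r_\ell z-H/\sqrt\ell\big), \tag{3}$$
$$\mathbb P(W\text{ is flat})\le Q\big(4z/3-3H/\sqrt\ell\big). \tag{4}$$

*Proof.* See Appendix A. ∎

Since $r_\ell\to\sqrt2$, the bound (3) falls below $Q(z)$ once $z\sqrt\ell$ exceeds about $H/(\sqrt2-1)=cH$. An alarm that needs more total noise than $cH$ is thus less likely than an alarm on one of its halves. This is the source of the constant.

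### B. Localization

Partition time into consecutive finite blocks $W_j$ of lengths $\ell_j$, with $W_0=\emptyset$. An event or variable with index $j$ is *local* if it depends only on the noise in $W_{j-1}\cup W_j\cup W_{j+1}$. Let $S_j=\sum_{t\in W_j}d_tZ_t$, and let $J$ index the block containing $\min\{\Gamma,n\}$.

**Lemma 3:** Let $G_j$ be local events that occur whenever a minimal trigger meets $W_j$. There are local variables $V_j$, vanishing on $G_j$, such that $Y_j=S_j1_{G_j}+V_j$ has mean zero and
$$\mathbb E[\langle d,Z\rangle1_F]=\mathbb E\Big[1_F\sum_{j\le J}Y_j\Big], \tag{5}$$
$$\mathbb E\Psi(\lambda V_j)\le2\lambda^2\ell_j\,\mathbb P(G_j)\quad\text{whenever }\lambda^2\ell_j\le1. \tag{6}$$

*Proof.* See Appendix B. ∎

## IV. ANALYSIS

### A. Privacy for All Data

**Theorem 1:** For both rules, all neighbors $D,D'$, and all $n\le\infty$,
$$\kappa_n(D,D')\le1680\left(\frac{h}{N\eta}+\frac1{\sigma\sqrt N}+\min\left\{\frac{1+\eta}{2\sigma^2},\ \frac{\sqrt{\log n}}{\sigma\sqrt N}\right\}\right).$$

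*Proof.* See Appendix C. ∎

By Lemma 1, the alarm time is node-level DP for every $\delta$. The numerical constant has not been optimized.

For example, if $h\ge\max\{1,\rho^2\}$ and $n\le e^h$, then $\kappa_n=O(h/(N\eta))$. At $n\approx e^h$, the means of the operator's observations under two neighbors can be about $e^{h/2}\Delta$ standard deviations apart. Withholding these observations therefore replaces an exponential dependence on $h$ by a linear one.

### B. The Sharp Constant

For $R\ge1$ and $H>1$, put
$$w=\left\lceil\frac{H^2}{R\log H}\right\rceil .$$
Call $D$ *$R$-decisive up to $n$* if every interval of length $w$ in $[1,n]$ is flat with probability at most $H^{-R^2}$.

This includes the usual change-point situation. Fix $\theta,\eta,R$ and $v>0$. Suppose that $\mathbb E\xi_t\le-v$ before some time $\tau\le\infty$ and $\mathbb E\xi_t\ge v$ from then on. At least half of any interval lies on one side of $\tau$. A Chernoff bound then gives flatness probability $e^{O(H)-\Omega(w)}$, so $D$ is $R$-decisive for large $H$.

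The *window-limited* version [14] of either rule counts only intervals of length at most $w$ as triggers. This window is much longer than the $O(H)$ delay under a fixed positive drift.

**Theorem 2:** For every $\alpha\in(0,1)$ there is $R_0$ such that the following holds for both rules. Let $R\ge R_0$, $H\ge R(M+1)$, $h/(N\eta)\le R$, and $n\le\infty$. Then
$$\kappa_n(D,D')\le(1+\sqrt2+\alpha)\,\frac h{N\eta}$$
in each of these cases:

(a) $D$ is $R$-decisive up to $n$, and $D'$ is any neighbor of $D$;

(b) the rule is window-limited, and $D,D'$ are any neighbors.

*Proof.* See Appendix D. ∎

**Theorem 3:** Fix $\alpha\in(0,1)$, $R\ge1$, $\eta$, and $\theta$. Consider Page's rule, or the generalized rule with $\rho$ above a constant $\rho_0(\alpha)$, with or without the window limit. For all sufficiently large $h$ and $N$, with $\sigma=\theta\sqrt N$, there are neighbors, both $R$-decisive up to $\infty$, with
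$$\kappa_\infty(D,D')\ge\kappa_-:=(1+\sqrt2-\alpha)\,\frac h{N\eta}.$$
The least $\epsilon(\delta)$ for which this pair satisfies the DP inequalities obeys
$$\limsup_{\delta\to0}\frac{\epsilon(\delta)}{\log(1/\delta)}\ge e^{\kappa_-}-1.$$

*Proof.* See Appendix E. ∎

Thus, where both theorems apply, the coefficient of $\log(1/\delta)$ obtained from Lemma 1 and Theorem 2 is asymptotically exact, and pure DP fails.

### C. Privacy-Anomaly Detection Tradeoff

In [1], the noise variance controls the privacy of a sample. Under the hypotheses of Theorems 2 and 3, it cancels from the leading term of the node-level exponent. More noise hides each score better, but it also lengthens the excursions over which a node's influence accumulates.

For Page's rule under the nominal model $y_t\sim\mathcal N(0.5,\theta^2)$, the average false alarm period is at least $e^h$ for every $\sigma$ [15]. In this regime, node-level privacy is therefore set by the logarithm of the guaranteed false alarm period, divided by the network-wide score shift $N\eta$ that the detector is tuned to find.

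## V. CONCLUDING REMARKS

We have shown that the alarm time of the detector in [1] protects a node's entire data over an unbounded horizon. We have also identified $1+\sqrt2$ as the sharp large-threshold constant for decisive data and for window-limited rules, in the sense of Theorems 2 and 3. We have not determined the best constant for non-decisive data without a window limit, nor for the generalized rule at a fixed $\rho$.

## APPENDIX

We use the elementary bounds $e^x\le1+x+2\Psi(x)$, $\Psi(tx)\le t^2\Psi(x)$ for $|t|\le1$, and $Q(z)\ge e^{-2z^2}$ for $z\ge1$. We also use $\log Q(z)=-z^2/2-O(\log z)$ as $z\to\infty$.

Call $X$ *light* if $\mathbb P(X\ge x)\le e^{-x}$ for all $x>0$. Three facts will be needed.

(F1) If $X$ is light and $p=\mathbb P(F)$, then
$$\mathbb E[X1_F]\le\int_0^\infty\min\{p,e^{-x}\}\,dx=p\,(u(p)-1).$$

(F2) If the $Y_j$ are local and $\mathbb Ee^{\lambda Y_j}\le e^{c_j}$, then $\sum_{j\le J}(\lambda Y_j-c_j)$ is at most a sum of three light variables. Within each residue class modulo 3 the $Y_j$ are independent, so the exponentials of the partial sums form a nonnegative supermartingale starting at 1. By the maximal inequality, the supremum of these partial sums is light.

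(F3) For finitely many independent events, the sum of the probabilities of those preceding the first occurrence is light. For this sum to reach $x$, a fixed initial run of events with total probability at least $x$ must all fail.

### A. Proof of Lemma 2

Let $I_1,I_2$ be the halves, and put $\zeta_i(x)=Q^{-1}(\mathbb P(\xi(I_i)\ge x))$. The sums $\xi(I_i)$ have continuous laws with full support. Hence the variables $\zeta_i(\xi(I_i))$ are independent standard normals. Also, $\zeta_i(H)\ge z$.

Let $x<H$. By (1), adding $(H-x)/\ell_i$ to every noise coordinate in $I_i$ maps $\{\xi(I_i)\ge x\}$ into $\{\xi(I_i)\ge H\}$. By the Neyman–Pearson lemma, translating a set changes $Q^{-1}$ of its Gaussian measure by at most the Euclidean length of the translation. Therefore,
$$z\le\zeta_i(H)\le\zeta_i(x)+(H-x)/\sqrt{\ell_i}.$$
Suppose that neither half is a trigger and $\xi(W)\ge y$. Taking $x=\xi(I_i)$, multiplying by $\sqrt{\ell_i/\ell}$, and summing gives
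$$\sum_{i=1}^2\sqrt{\ell_i/\ell}\;\zeta_i(\xi(I_i))\ge r_\ell z-\frac{2H-y}{\sqrt\ell}.$$
The left side is standard normal. Take $y=H$ for (3). For (4), take $y=-H$ and use $r_\ell\ge4/3$. ∎

### B. Proof of Lemma 3

Let $\mathcal O_j$ be generated by the noise outside $W_j$. Define
$$\pi_j=\mathbb P(G_j\mid\mathcal O_j),\qquad m_j=\mathbb E[S_j1_{G_j^c}\mid\mathcal O_j],\qquad V_j=\frac{m_j}{1-\pi_j}1_{G_j^c},$$
with $V_j=0$ if $\pi_j=1$. Then $V_j$ is local and $\mathbb EY_j=\mathbb ES_j=0$.

The event $F\cap\{J<j\}$ is determined before $W_j$, so it is independent of $S_j$. Thus $\mathbb E[S_j1_F]=\mathbb E[S_jf(\Gamma)]$, where $f(\Gamma)=1_F1_{\{J\ge j\}}$.

On $G_j^c$, the time $\Gamma$ equals the least right endpoint of a trigger disjoint from $W_j$, which is $\mathcal O_j$-measurable. Conditioning on $\mathcal O_j$ gives $\mathbb E[S_j1_{G_j^c}f(\Gamma)]=\mathbb E[V_jf(\Gamma)]$. Summing over $j\le n$ proves (5).

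For (6), the covariance inequality gives $m_j^2\le\ell_j\pi_j(1-\pi_j)$. If $\pi_j\le1/2$, then $|\lambda V_j|\le1$, and so
$$\mathbb E[\Psi(\lambda V_j)\mid\mathcal O_j]\le\lambda^2\,\mathbb E[V_j^2\mid\mathcal O_j]\le\lambda^2\ell_j\pi_j.$$
If $\pi_j>1/2$, Jensen's inequality bounds the left side by $\mathbb E\Psi(\lambda S_j)\le\lambda^2\ell_j\le2\lambda^2\ell_j\pi_j$. Taking expectations proves (6). ∎

### C. Proof of Theorem 1

Let $L=H+1+\min\{M,\sqrt{\log n}\}$. We prove (2) with $B=1680L$, using only (1).

*Step 1: Blocks.* Suppose that $|W|\ge2$ and $\mathbb P(W\text{ is flat})>7a(W)$. Put $z=Q^{-1}(a(W))$. Since $a(W)<1/7<Q(1)$, and by (4),
$$z>1,\qquad z\sqrt{|W|}<9H. \tag{7}$$
Such intervals have bounded length. We may therefore let $W_j$ be the shortest nonempty interval following $W_{j-1}$ with $\mathbb P(W_j\text{ is flat})\le7a(W_j)$. Put
$$\tilde a_j=a(W_{j-1}\cup W_j\cup W_{j+1}),\qquad q_j=\max\{\tilde a_j,1/n\},\qquad k_j=\log(e/q_j).$$

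If $\ell_j\ge3$, apply (7) to $W_j$ without its last point. Then $q_j\ge Q(z)$ gives $k_j\le3z^2$, so $\ell_jk_j\le\frac32\cdot3\cdot81H^2$. If $\ell_j\le2$, then $q_j\ge\max\{Q(H+M+1),1/n\}$ by (1), so $k_j\le3L^2$. In both cases,
$$\ell_jk_j\le400L^2. \tag{8}$$

*Step 2: One block.* Let $G_j$ be the event that $W_{j-1}\cup W_j\cup W_{j+1}$ contains a trigger, or that a nonempty block adjacent to $W_j$ is flat. A minimal trigger that meets $W_j$ and leaves these three blocks properly contains an adjacent block. Hence Lemma 3 applies, and $\mathbb P(G_j)\le15q_j$.

If $\lambda_0^2\ell_jk_j\le1$, Hölder's inequality with exponent $k_j$ gives
$$\mathbb E[e^{\pm\lambda_0S_j}1_{G_j}]\le(15q_j)^{1-1/k_j}e^{k_j\lambda_0^2\ell_j/2}\le15e^{3/2}q_j\le68q_j. \tag{9}$$
By (8), we may take $\lambda_0=1/(20L)$. With (6), this yields $\mathbb E\Psi(\lambda_0Y_j)\le98q_j$. For $\lambda=\lambda_0/14$, it follows that $\mathbb E\Psi(\lambda Y_j)\le q_j/2$, and hence $\mathbb Ee^{\lambda Y_j}\le e^{q_j}$.

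*Step 3: Summation.* For $j\le J-2$, the three blocks around $W_j$ contain no trigger. Apply (F3) to each residue class modulo 3. Since $J\le n$, the sum
$$\sum_{j\le J}q_j\le3+\sum_{j\le J-2}\tilde a_j$$
is at most 3 plus three light variables. By (F2), $\lambda\sum_{j\le J}Y_j$ is at most 3 plus six light variables. Now (5) and (F1) give (2) with $B=6/\lambda=1680L$. Multiplying by $\Delta$ proves the theorem. ∎

### D. Proof of Theorem 2

Put $c'=c+\alpha/2$, $K=12/\alpha$, $\lambda=K/H$, and $k=\lceil R^{1/3}\rceil$. Asymptotic notation refers to $R\to\infty$ with $\alpha$ fixed, uniformly in all other quantities. We first treat case (a), at any point of the segment from $\mu$ to $\mu'$.

*Step 1: Flat intervals are rare.* The values $\mu_t$ for $t>n$ do not affect $\Gamma_n$, and no upper bound on them is used below. Choose them so large that decisiveness holds at all times. By the Cauchy–Schwarz inequality, an interval $W$ of length $w$ is flat with probability at most
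$$H^{-R^2/2}e^{\Delta^2w/2}\le H^{-R^2/3}$$
throughout the segment. We claim that
$$\mathbb P(W\text{ is flat})\le a(W)^{5/4}. \tag{10}$$
Let $z=Q^{-1}(a(W))$. If $z\ge18H/\sqrt w$, then $z$ is large, and (4) bounds the left side by $Q(7z/6)\le Q(z)^{5/4}$. Otherwise, $a(W)\ge e^{-648H^2/w}\ge H^{-648R}$, and (10) follows from the preceding bound.

*Step 2: Blocks.* Divide time into cells of length $2w$, and group the cells $k$ at a time. In group $j$, select a cell $C_j$ minimizing $a(\cdot)$, and cut time at its midpoint. These cuts define blocks $W_j$ with
$$\ell_j\le\ell_*:=4kw=O\big(H^2/(k^2\log H)\big).$$
Let $E_j$ be the event that $W_j$ contains a trigger, and put $a_j=\mathbb P(E_j)$. Let $X_j$ be the event that $C_j$ contains a trigger or has a flat half, with $X_0=\emptyset$. Define
$$G_j=E_j\cup X_{j-1}\cup X_j,\qquad q_j=\max\{a_{j-1},a_j,a_{j+1}\}.$$
A minimal trigger crossing cut $j$ lies in $C_j$ or properly contains a half of it. Hence Lemma 3 applies.

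By (10), $\mathbb P(X_j)\le3a(C_j)$. One of $W_j,W_{j+1}$ contains at least $(k-1)/2$ other cells of group $j$, so
$$1-\max\{a_j,a_{j+1}\}\le(1-a(C_j))^{(k-1)/2}.$$
Consequently, $\mathbb P(G_j)\le7q_j$, and
$$a(C_{j-1})+a(C_j)=O(q_j/k)\quad\text{if }q_j\le1/2. \tag{11}$$

*Step 3: The noise in an alarm.* Let $C$ be an interval with $|C|\le\ell_*$ and $a(C)\le H^{-k}$. We claim that, for every $j$,
$$\mathbb E\big[e^{\lambda|S_j|};\ |S_j|>c'H,\ C\text{ contains a trigger}\big]=o(a(C)). \tag{12}$$
Put $z=Q^{-1}(a(C))$, so that $z^2\ge(k\log H)/2$. There are at most $H^4$ intervals $I\subseteq C$. It suffices to bound the contribution of the event "$I$ is a minimal trigger" by $o(H^{-4}a(C))$ for each of them. Let $\ell=|I|$, and write $S_j=S'+S''$, where $S'$ collects the coordinates in $I$.

First consider the event $F_I$ that $I$ is a minimal trigger and $|S'|>(c+\alpha/4)H$. If $z\sqrt\ell\le(c+\alpha/8)H$, the Gaussian tail gives
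$$\mathbb P(F_I)\le2Q\Big(z\,\frac{c+\alpha/4}{c+\alpha/8}\Big).$$
Otherwise, note that (1) gives $Q(z)\ge Q((H+\ell M)/\sqrt\ell)$. Then $cH<z\sqrt\ell\le H+\ell M$, so $\ell\ge R$ and $r_\ell=\sqrt2-o(1)$. By (3),
$$\mathbb P(F_I)\le Q\Big(z\Big(\sqrt2-o(1)-\frac1{c+\alpha/8}\Big)\Big).$$
Since $\sqrt2-1/c=1$, the coefficient of $z$ in both bounds exceeds 1 by a margin depending only on $\alpha$. Every fixed moment of $e^{\lambda|S_j|}$ is $O(1)$, because $\lambda^2\ell_*=o(1)$. Hölder's inequality therefore gives, for some $\nu=\nu(\alpha)>0$,
$$\mathbb E[e^{\lambda|S_j|}1_{F_I}]=O\big(e^{-(1+\nu)z^2/2}\big)=o(H^{-4}a(C)).$$

On the remaining event, $|S'|\le(c+\alpha/4)H$ and $|S''|>\alpha H/4$. The variable $S''$ is independent of the noise in $I$. By the Cauchy–Schwarz inequality for $S''$, this event contributes
$$a(C)\cdot O\big(e^{-\alpha^2H^2/(64\ell_*)}\big)=o(H^{-4}a(C)).$$
This proves (12).

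*Step 4: One block.* Call $j$ *calm* if $q_j\le H^{-k}$. Put $U_j=S_j1_{E_j}1_{\{|S_j|\le c'H\}}$ for calm $j$, and $U_j=0$ otherwise. Let $B_j=S_j1_{G_j}-U_j$. We show that
$$\mathbb E\Psi(\lambda B_j)=o(q_j). \tag{13}$$

If $j$ is not calm, then $k_j=\log(e/q_j)\le1+k\log H$. The calculation (9) applies with $\lambda_0=(\ell_*k_j)^{-1/2}$. Since $(\lambda/\lambda_0)^2=O(1/k)$, it gives (13).

If $j$ is calm, then $B_j$ vanishes outside $E_j\cap\{|S_j|>c'H\}$, $X_{j-1}$, and $X_j$. The first event contributes $o(a_j)$ by (12). For $i\in\{j-1,j\}$, we have
$$\mathbb E[e^{\lambda|S_j|}1_{X_i}]=O(a(C_i)).$$
For the trigger part of $X_i$, this follows from (12) and $e^{\lambda c'H}=O(1)$. For the flat parts, it follows from (10) and Hölder's inequality with exponents $5/4$ and $5$. Now (11) gives (13).

By (6), also $\mathbb E\Psi(\lambda V_j)=o(q_j)$. The variables $B_j$ and $V_j$ have disjoint supports, and their sum has mean $-\mathbb EU_j$. Thus $Y'_j=B_j+V_j+\mathbb EU_j$ satisfies
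$$\mathbb Ee^{\lambda Y'_j}\le e^{\lambda\mathbb EU_j}\big(1-\lambda\mathbb EU_j+o(q_j)\big)\le e^{o(q_j)}.$$

*Step 5: Summation.* We have $Y_j=U_j-\mathbb EU_j+Y'_j$. No $E_j$ with $j<J$ occurs, so $\Lambda=\sum_{j<J}a_j$ is light by (F3). Moreover,
$$\sum_{j\le J}U_j\le c'H,\qquad \sum_{j\le J}|\mathbb EU_j|\le c'H(\Lambda+H^{-k}),\qquad\sum_{j\le J}q_j\le3\Lambda+3.$$
Apply (F2) to the $Y'_j$, and then use (5) and (F1). This gives (2) with
$$B=(c'+3/K+o(1))H\le(c+\alpha)H,$$
which proves (a).

For (b), interpret triggers and $a(\cdot)$ with the window limit. A trigger crossing cut $j$ now always lies in $C_j$. We therefore omit Step 1 and remove the flatness events from $X_j$. Lemma 3 is unchanged, and Step 3 involves only intervals of length at most $w$, whose halves also obey the limit. The rest of the proof is identical. ∎

### E. Proof of Theorem 3

*Step 1: A drift profile.* Define a continuous function $m$ on $[0,\infty)$ by
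$$m(x)=\begin{cases}c\,(1-\sqrt{1-x}),&0\le x\le1/2,\\ c\sqrt x-1,&1/2\le x\le1,\end{cases}$$
with slope 3 on $[1,2]$ and with $m'$ of period 2. Then $c/2\le m'\le3$. We claim that
$$m(y)-m(x)\ge c\sqrt{y-x}-1\qquad(x<y), \tag{14}$$
with equality on every interval $[2i,2i+1]$.

For $x<y\le1/2$, use $\sqrt{1-y}+\sqrt{y-x}\le\sqrt{2(1-x)}$ and $c(\sqrt2-1)=1$. The case $1/2\le x<y\le1$ is symmetric. For $x\le1/2\le y\le1$, concavity gives $\sqrt y+\sqrt{1-x}\ge1+\sqrt{y-x}$, which is (14).

The function $(c\sqrt\ell-1)^+$ is 3-Lipschitz, so (14) extends to intervals meeting at most one $[2i,2i+1]$. Any other interval, of length $\ell$, contains a whole piece of slope 3. Its increment is at least $c\ell/2+3-c/2\ge c\sqrt\ell-1$.

*Step 2: The data.* Let $v_0=\min\{1,\rho/6\}$, $T=\lceil H/v_0\rceil$, and $v=H/T$, so that $v\in[v_0/2,v_0]$ for large $H$. For $0\le s\le\alpha v/2$, put
$$\mu^s_t=\frac\rho2-H\Big(m\big(\tfrac tT\big)-m\big(\tfrac{t-1}T\big)\Big)+s\ \in\Big[0,\frac{\rho-v}2\Big].$$
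When $s+\Delta\le\alpha v/2$, the sequences $\mu^s$ and $\mu^{s+\Delta}$ come from neighbors. Node 1 always reports 1 in the first dataset and 0 in the second. In both, every other node reports $N(0.5-\theta\mu_t^{s+\Delta})/(N-1)\in[0,1]$.

A Gaussian change of measure gives, for $0\le\lambda\le6$,
$$\log\mathbb Ee^{\lambda\xi_t}\le\lambda(\mu_t^s-\rho/2)+\lambda^2/2+\omega. \tag{15}$$
Here $\omega=0$ for Page's rule. For the generalized rule we may take
$$\omega=\log\mathbb E\exp\big(3((Z_1+6-\rho/2)^+)^2/\rho\big),$$
which tends to 0 as $\rho\to\infty$ by dominated convergence. Choose $\rho_0\ge12$ so that $\omega\le\alpha^2/256$ for $\rho\ge\rho_0$. For both rules we then have $\omega\le\alpha^2v^2/64$.

At $\lambda=v/2$, the right side of (15) is at most $-v^2/16$. Hence every interval is a trigger with probability at most $e^{-vH/2}\le1/2$. An interval of length $w$ is flat with probability at most $e^{vH/2-wv^2/16}$, so all these datasets are $R$-decisive for large $H$.

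*Step 3: Survival probabilities.* Let $n$ be a multiple of $2T$. Put $\Lambda_n(s)=-\log\mathbb P_{\mu^s}(\Gamma>n)$ and $z=cH/\sqrt T$. By the equality case of (14), each interval $(2iT,(2i+1)T]$ is a trigger with probability at least $Q(z-s\sqrt T)$. These intervals are disjoint, and $T\le w$ for large $H$. Thus
$$\Lambda_n(s)\ge\frac n{2T}\,Q(z-s\sqrt T). \tag{16}$$

At $s=0$, an interval $I$ of length $\ell$ satisfies, by (14) and (15),
$$\log\mathbb P(\xi(I)\ge H)\le-\lambda\max\{H,\ z\sqrt\ell,\ cv\ell/2\}+\ell(\lambda^2/2+\omega).$$
Choose $\lambda=c^2v$ for $\ell<T/c^2$, and $\lambda=z/\sqrt\ell$ for $T/c^2\le\ell\le4T$. Both choices are below 6 and bound the right side by $-z^2/2+4T\omega$.

For $\ell>4T$, the choice $\lambda=cv/2$ gives $-\ell(c^2v^2/8-\omega)$. This expression takes the same value at $\ell=4T$ and decreases linearly.

The events $\{\xi(I)<H\}$ are decreasing in the independent noise variables. By the Harris inequality [16], their intersection has probability at least the product of their probabilities. Therefore,
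$$\Lambda_n(0)\le2\sum_{I\subseteq[1,n]}\mathbb P(\xi(I)\ge H)\le O(nT)\,e^{-z^2/2+4T\omega}, \tag{17}$$
with a constant depending only on $\rho$.

*Step 4: One node.* For large $N$, there is a multiple $s$ of $\Delta$ in $[\alpha v/4,\alpha v/2]$. By (16) and (17), uniformly in $n$,
$$\log\frac{\Lambda_n(s)}{\Lambda_n(0)}\ge cHs-\frac{Ts^2}2-4T\omega-O(\log H)\ge(c-\alpha)Hs,$$
since each subtracted term is at most $\alpha Hs/4$ for large $H$.

Hence one of the $s/\Delta$ steps from $0$ to $s$ multiplies $\Lambda_n$ by at least $e^{(c-\alpha)H\Delta}=e^{\kappa_-}$. Some fixed step does so for infinitely many $n$. Let $D,D'$ be its neighbors, with values $\Lambda_n,\Lambda'_n$.

By (16), $\Lambda_n\to\infty$. The events $\{\Gamma>n\}$ have $u$-values $2+\Lambda_n$ and $2+\Lambda'_n$, so $\kappa_\infty(D,D')\ge\kappa_-$. For $\delta=e^{-\Lambda_n}/2$ and the same $n$, the DP inequality forces
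$$\epsilon(\delta)\ge\Lambda'_n-\Lambda_n-\log2\ge(e^{\kappa_-}-1)\Lambda_n-\log2.$$
Dividing by $\log(1/\delta)=\Lambda_n+\log2$ completes the proof. ∎
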